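# Distributed Primal Decomposition over Time-Varying Graphs: A Convergence Criterion Based on What Agents Can Predict

Claude

*Autonomous unpublished manuscript*

***Abstract*— We characterize the networks on which Distributed Primal Decomposition solves every constraint-coupled linear program. The network is any undirected graph sequence whose links keep a positive activation frequency. The criterion, called local normality, says that no agent can predict its next neighbors from the information that has reached it. Under this condition, the algorithm solves every linear program when run with a halving step-size and a fixed tie-breaking rule. Otherwise, for all large penalty parameters, a single linear program defeats every nonincreasing vanishing step-size that decays no faster than $1/t$, from almost every initialization. The number of its coupling constraints depends on the network. For stationary ergodic random graphs, the same dichotomy holds almost surely, and convergence covers all convex problems with compact local sets and a Slater point. In particular, with three or more agents, every gossip schedule with bounded intercommunication intervals fails on some linear program. In contrast, the algorithm succeeds on some networks in which a link is a deterministic function of the past.**

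## I. Introduction

In constraint-coupled optimization, agents with private costs compete for shared resources. Primal decomposition gives each agent an allocation and lets neighbors trade according to the difference of their Lagrange multipliers. The total allocation is conserved, and optimal solutions are recovered without averaging. For nonsmooth problems, however, the multipliers can keep jumping however small the step-size is. If these jumps become correlated with the communication pattern, the trades are biased. This paper determines when such a bias can occur.

In [1] the method is derived for a fixed graph. Camisa, Farina, Notarnicola and Notarstefano [2] prove almost sure convergence for graphs drawn independently at each iteration, through a reduction to a randomized block subgradient method (cf. [3]). They point to asynchronous and unreliable networks as the next goal. In [4] they add nonuniform link probabilities and rates, still under independence in time. For smooth costs, deterministic switching is treated in [5], and Markovian block selection in [6]. In [7] nonsmooth bilateral exchange is studied under additional hypotheses, such as differentiability for some agents. Different algorithms handle deterministic networks by using primal averaging [8] or strong convexity [9]. To our knowledge, it was not known which periodic, Markovian or other dependent networks are suitable for the algorithm of [2].

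Our main contribution is a necessary and sufficient condition on an individual graph sequence with persistent links (Theorem 3.3). Under the condition, the algorithm solves all linear programs with a halving step-size and fixed tie-breaking. Without it, some linear program defeats a broad class of step-sizes, including all those proportional to $t^{-a}$, $0<a\le1$, at almost every initialization. For stationary ergodic graphs, the positive part extends to all problems considered in [2] (Theorem 3.4). The condition is local and causal. An outside observer may know a link in advance, which invalidates the block subgradient argument, and yet no harm is done if this knowledge reaches the link's endpoints too late. Necessity is the harder direction, because the costs must be convex and separable. We show that the oscillating multipliers of a linear program can relay, store and decode any finite part of the communication history accessible to an agent.

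Several ideas come from other fields. Views are the full-information states of distributed computing [10]. The condition resembles the lack-of-bias property of queueing theory [11]. That simple selection rules cannot exploit a normal sequence is the theme of the Agafonov and Kamae–Weiss theorems [12], [13], and our counting argument is related to the zero entropy of piecewise isometries [14]. Limit measures are used to study subgradient oscillations in [15].

Section II recalls the set-up. Section III gives the communication model, the algorithm and the main theorems, which are proved in Section IV. Section V applies them to concrete networks.

## II. Optimization Set-up and Preliminaries

### A. Constraint-Coupled Optimization

A network of $N\ge2$ agents must solve

$$
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad\sum_{i=1}^N g_i(x_i)\le0, \tag{1}
$$

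where $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^S$. The optimal cost is denoted by $f^\star$. As in [2], we assume the following about the problem and a penalty parameter $M$.

*Assumption 2.1:* The sets $X_i$ are nonempty, convex and compact. The functions $f_i$ and the components of $g_i$ are convex. Some $\bar x_i\in X_i$ satisfy $\sum_i g_i(\bar x_i)<0$. Finally, $M>\|\mu^\star\|_1$ for a Lagrange multiplier $\mu^\star$ of (1). □

We call (1) *polyhedral* if the $X_i$ are polytopes and each $f_i$ and each component of $g_i$ is a maximum of finitely many affine functions. Up to local epigraph variables, these are linear programs.

### B. Relaxation and Primal Decomposition

Given an allocation $y_i\in\mathbb R^S$, agent $i$ faces the subproblem

$$
p_i(y_i)=\min\{f_i(x_i)+M\rho_i:\ g_i(x_i)\le y_i+\rho_i\mathbf 1,\ x_i\in X_i,\ \rho_i\ge0\}. \tag{2}
$$

Let $p(y)=\sum_ip_i(y_i)$ and $Y=\{y:\sum_iy_i=0\}$.

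*Lemma 2.2 ([1], [2, Sec. II], [16, Sec. 5.4.4]):* Under Assumption 2.1, each $p_i$ is convex. The multipliers of the first constraint in (2) form the set $-\partial p_i(y_i)$ and have $\ell_1$ norm at most $M$. Moreover, $\min_Yp=f^\star$. If (1) is relaxed by allowing a violation $\rho\mathbf 1$, $\rho\ge0$, at cost $M\rho$, then the optimal solutions are those of (1), with $\rho=0$. □

Thus $p$ is Lipschitz. Its sublevel sets in $Y$ are compact, since $p_i(y_i)\ge M\max_s(-y_{i,s})_+-\text{const}$. For polyhedral problems, each $p_i$ is a maximum of finitely many affine functions.

## III. Distributed Primal Decomposition

### A. Time-Varying Communication Model

Fix a connected undirected graph on the agents, whose edges we call *links*. Let $a_{ij}^t=a_{ji}^t$ be $1$ if link $(i,j)$ is active in round $t$, and $0$ otherwise. Let $\mathcal N_i^t$ be the current neighbor set of $i$ and $d_i^t=|\mathcal N_i^t|$. Agent $i$ is *active* if $d_i^t>0$ and *idle* otherwise. For a sequence $u$, write

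$$
\langle u\rangle_{t,T}=\frac1T\sum_{s=t}^{t+T-1}u^s,\qquad \overline{\operatorname{avg}}_t\,u^t=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}u^t .
$$

*Assumption 3.1:* There is $\pi_0>0$ such that, for every link, the upper density of $\{t:\langle a_{ij}\rangle_{t,T}<\pi_0\}$ tends to $0$ as $T\to\infty$. □

This holds if every link is active at least once in every $B$ consecutive rounds. It also holds almost surely for stationary ergodic graphs with positive link probabilities.

The *view* of agent $i$ records what it could know about the network before round $t$, without a global clock. Set $V_i^t(0)=\emptyset$ and

$$
V_i^t(k+1)=\{(j,V_j^\tau(k)):\ j\in\mathcal N_i^\tau\cup\{i\}\},
$$

where $\tau<t$ is the last round in which $i$ was active. The view is $\emptyset$ if there is no such round. For each depth $k$ there are finitely many possible views.

*Definition 3.2:* The graph sequence is *locally normal* if, for every agent $i$, link $(i,j)$, depth $k$ and value $q$, the indicator $\chi^t=1[V_i^t(k)=q]$ satisfies

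$$
\lim_{T\to\infty}\overline{\operatorname{avg}}_t\,\big|\langle\chi a_{ij}\rangle_{t,T}\langle d_i\rangle_{t,T}-\langle\chi d_i\rangle_{t,T}\langle a_{ij}\rangle_{t,T}\big|=0. \tag{3}
$$

In words, in most long windows, the share of $i$'s exchanges that go to $j$ is unchanged by restricting to the rounds in which $i$ holds a given view. □

### B. Algorithm Description and Main Results

---
**Algorithm** Distributed Primal Decomposition [2]

**Initialization:** $y^0\in Y$.

**Evolution:** in round $t=0,1,\dots$, agent $i$ computes a solution $(x_i^t,\rho_i^t)$ and a multiplier $\mu_i^t$ of (2) at $y_i^t$, and sets

$$
y_i^{t+1}=y_i^t+\alpha^t\sum_{j\in\mathcal N_i^t}(\mu_i^t-\mu_j^t). \tag{4}
$$

---

A run *converges* if $p(y^t)=\sum_i(f_i(x_i^t)+M\rho_i^t)\to f^\star$. In that case, $(x^t,\sum_i\rho_i^t)$ is bounded and its limit points solve the relaxed problem. By Lemma 2.2, every limit point of $x^t$ is then feasible and optimal for (1).

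A step-size is *admissible* if it is nonincreasing, tends to $0$, and satisfies $\liminf t\alpha^t>0$. The *halving* step-size is $\alpha^0=\bar\alpha>0$ and $\alpha^t=2^{-h}\bar\alpha$ on the *epoch* $2^h\le t<2^{h+1}$. It is admissible, non-summable and square-summable.

*Theorem 3.3:* Let the graph sequence satisfy Assumption 3.1.

(i) Suppose it is locally normal. Use the halving step-size, and let each $\mu_i^t$ be a fixed function of the set $-\partial p_i(y_i^t)$. Then the algorithm converges for every polyhedral problem satisfying Assumption 2.1 and every $y^0\in Y$.

(ii) Suppose it is not locally normal. Then there are a polyhedral problem and a number $M_0$ with the following property. For every $M\ge M_0$, Assumption 2.1 holds, but no run converges whose step-size is admissible and whose multipliers $\mu_i^t$ are vertices of $-\partial p_i(y_i^t)$. □

*Theorem 3.4:* Let the graphs form a stationary ergodic process, indexed by $\mathbb Z$, in which every link has positive probability. Consider the condition

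$$
\text{for all }i\text{ and }k,\text{ the law of }V_i^0(k)\text{ given }a_{ij}^0=1\text{ is the same for all links }(i,j). \tag{5}
$$

(i) Suppose (5) holds. Use the halving step-size, and let each $\mu_i^t$ be a fixed function of $y_i^t$. Then, for every problem satisfying Assumption 2.1 and every $y^0\in Y$, the algorithm converges almost surely.

(ii) Suppose (5) fails. Then there are a deterministic polyhedral problem and a number $M_0$ for which the conclusion of Theorem 3.3(ii) holds almost surely. □

*Remark 3.5:* Choosing the lexicographically largest multiplier meets the requirements of both parts of Theorem 3.3. Moreover, for a polyhedral problem and a given step-size, ties never occur for Lebesgue-almost every $y^0\in Y$. Indeed, until the first tie, $y^t-y^0$ lies in a finite set depending only on $t$. A tie therefore forces $y^0$ onto one of countably many hyperplanes of $Y$. □

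## IV. Algorithm Analysis

We first express local normality as a martingale property and use it to prove convergence. We then encode threshold circuits in linear programs and build a circuit that detects a predictive view.

### A. Limit Laws and Local Martingales

Extend the graph sequence by empty graphs for $t<0$. A *limit law* is a weak limit point of the empirical distributions of its first $n$ shifts. Limit laws are stationary and form a compact set.

For a stationary law $\nu$ with invariant $\sigma$-field $\mathcal I$, define

$$
\pi_{ij}=\mathbb E[a_{ij}^0\mid\mathcal I],\qquad\pi_i=\sum_j\pi_{ij},\qquad\xi_{ij}^t=a_{ij}^t-\frac{\pi_{ij}}{\pi_i}d_i^t. \tag{6}
$$

We only consider laws with $\pi_{ij}>0$ almost surely on every link. For limit laws, Assumption 3.1 gives $\pi_{ij}\ge\pi_0$. Note that $|\xi_{ij}^t|\le N$, and that $\xi_{ij}^t=0$ when $i$ is idle.

Let $V_i^t=(V_i^t(k))_{k\ge0}$ be the infinite view. If $i$ is active at $\tau$, then $V_i^{\tau+1}$ determines $\mathcal N_i^\tau$ and the views $V_j^\tau$ for $j\in\mathcal N_i^\tau\cup\{i\}$. We call these views its *children*, and $V_i^\tau$ its *predecessor*.

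Call $\nu$ *unpredictable* if $\mathbb E[\xi_{ij}^0\mid V_i^0]=0$ for every agent $i$ and link $(i,j)$. Since deeper views determine shallower ones, this is equivalent to $\mathbb E[\chi^0\xi_{ij}^0]=0$ for all the indicators in Definition 3.2.

*Lemma 4.1:* Let $\nu$ be unpredictable. On the event $A_s$ that $i$ is active at $s$, list its active rounds as $s=\tau_0<\tau_1<\cdots$. For measurable functions $G_m$ with values in $[-1,1]$ and $u>0$,

$$
\nu\Big(A_s,\ \max_{n\le T}\Big|\sum_{m<n}G_m(V_i^{\tau_m})\xi_{ij}^{\tau_m}\Big|\ge u\Big)\le2e^{-u^2/(2N^2T)}.
$$

*Proof:* The law $\nu(\cdot\mid A_s)$ is invariant under the first-return shift, and $\xi_{ij}^s$ vanishes off $A_s$. Under this law, therefore,

$$
\mathbb E[\xi_{ij}^{\tau_m}\mid V_i^{\tau_m}]=0. \tag{7}
$$

The view $V_i^{\tau_{m+1}}$ determines $V_i^{\tau_m}$ and all past neighbor sets of $i$. By the ergodic theorem it also determines $\pi_{ij}/\pi_i$, and hence $\xi_{ij}^{\tau_m}$. The sums thus form a martingale, and the maximal Azuma–Hoeffding inequality applies. ■

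*Lemma 4.2:* Under Assumption 3.1, a sequence is locally normal if and only if all its limit laws are unpredictable.

*Proof:* Let $F_T$ be the expression inside the absolute value in (3), at $t=0$. Finite-depth views are locally constant at every sequence in which all agents are active infinitely often in the past. Hence the upper average in (3) equals the supremum of $\mathbb E_\nu|F_T|$ over limit laws.

By the ergodic theorem, $F_T\to\pi_i\mathbb E[\chi^0\xi_{ij}^0\mid\mathcal I]$. So (3) implies $\mathbb E_\nu[\chi^0\xi_{ij}^0]=0$.

Conversely, with averages taken over $[0,T)$,

$$
F_T=\langle\chi\xi_{ij}\rangle\langle d_i\rangle-\langle\chi d_i\rangle\langle\xi_{ij}\rangle .
$$

Apply Lemma 4.1 with $u=T^{3/4}$ and a union bound over $s\in[0,T)$. Both $\mathbb E|\langle\chi\xi_{ij}\rangle|$ and $\mathbb E|\langle\xi_{ij}\rangle|$ are at most $T^{-1/4}+2NTe^{-\sqrt T/(2N^2)}$, uniformly over unpredictable laws. ■

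A *protocol* gives each agent a deterministic state at time $0$. An idle agent keeps its state. An active agent replaces it by a fixed function of its own state and the identities and states of its current neighbors. Agent $i$ has an output $o_i^t\in[-1,1]$, which is a function of its state.

*Lemma 4.3:* Let $\nu$ be unpredictable, and let $\Pi_T$ be sets of protocols with $|\Pi_T|\le e^{\sqrt T}$ for large $T$. Then, almost surely,

$$
\frac1T\max_{\Pi_T}\ \max_{n\le T}\Big|\sum_{t=0}^{n-1}o_i^t\xi_{ij}^t\Big|\to0 .
$$

*Proof:* Let $\mathcal R$ be the event that some agent has the same infinite view at two different active rounds.

*On $\mathcal R$.* Taking predecessors shows that this agent's earlier views repeat periodically, so they have finitely many children. Each of its links is active infinitely often in the past, so each adjacent agent also repeats a view. By connectivity, so does $i$.

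Thus, for some $n\ge1$ and some $t$, the event $\mathcal P_n^t$ that $V_i^t$ equals its $n$-th predecessor occurs. Since $\mathcal P_n^{t+1}\subseteq\mathcal P_n^t$, stationarity makes these events almost surely equal for all $t$. On them, the next neighbor set of $i$ is a function of its current view. Equation (7) then gives

$$
\xi_{ij}^t=0\quad\text{for all }t,\text{ almost surely on }\mathcal R. \tag{8}
$$

*Off $\mathcal R$.* For $t\ge0$, we have $V_\ell^t=V_\ell^0$ exactly when agent $\ell$ is idle throughout $[0,t)$. Hence the state of $i$ at time $t$ can be computed from $V_i^t$ and $(V_\ell^0)_\ell$. One assigns the initial state to each $V_\ell^0$ and evaluates every later view from its children.

Almost surely, there is an active round $s\ge0$ of $i$ such that every $V_\ell^0$ is a descendant of $V_i^s$. To see this, activate in order the links of a path from $\ell$ to $i$. A descendant is addressed by a finite word of agent indices, so there are countably many choices of $s$ and addresses.

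Fix one choice and a protocol. Define $G_m(v)$ by taking the $m$-th predecessor of $v$, extracting candidate initial views at the given addresses, and evaluating the output at $v$ as above. Put $G_m(v)=0$ if this procedure fails or does not terminate. For a correct choice, $G_m(V_i^{\tau_m})=o_i^{\tau_m}$ for all $m$.

Apply Lemma 4.1 with $u=T^{7/8}$. The bounds remain summable in $T$ after multiplication by $e^{\sqrt T}$. The Borel–Cantelli lemma, applied to each of the countably many choices, completes the proof, since the rounds before $s$ contribute at most $Ns$. ■

### B. Convergence on Locally Normal Sequences

Consider a run with the halving step-size. Call round $t$ *$\varepsilon$-good* if there are $T\ge1/\varepsilon$ and symmetric link weights $\pi_{ij}\in[\pi_0,1]$ such that $[t,t+T)$ lies in one epoch, $T\alpha^t\le\varepsilon$, and

$$
\Big|\sum_{s=t}^{t+n-1}(a_{ij}^s-\pi_{ij})\Big|\le\varepsilon T,\qquad\Big\|\sum_{s=t}^{t+n-1}\mu_i^s\xi_{ij}^s\Big\|\le\varepsilon T \tag{9}
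$$

for all $n\le T$, agents $i$ and links $(i,j)$. Here $\xi$ is formed from these weights as in (6). The weights may differ from one window to another.

*Lemma 4.4:* Suppose that, for every $\varepsilon>0$, the fraction of rounds in the $h$-th epoch that are not $\varepsilon$-good has upper limit at most $\varepsilon$ as $h\to\infty$. Then the run converges.

*Proof:* Below, $C$ denotes constants depending only on the problem, $M$, $N$ and $\pi_0$.

*One window.* Let $t$ be good, and put $\alpha=\alpha^t$ and $m=T\alpha$. Let $L$ be the Laplacian with weights $\pi_{ij}$, acting blockwise. Its eigenvalues on $Y$ lie in $[1/C,C]$. Set $c_i^s=d_i^s/\pi_i\ge0$ and define

$$
\hat y^t=y^t,\qquad\hat y^{s+1}=\hat y^s+\alpha L\,(c_i^s\mu_i^s)_{i=1}^N .
$$

The increment in (4) is $\alpha\sum_{i,j}a_{ij}^s(\mathbf e_i-\mathbf e_j)\otimes\mu_i^s$, where the $\mathbf e_i$ are coordinate vectors. Since $a_{ij}^s=c_i^s\pi_{ij}+\xi_{ij}^s$, (9) gives $\|\hat y^s-y^s\|\le C\varepsilon m$ throughout the window.

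Take $u\in Y$ with $\|u-y^t\|\le m$, and telescope $\frac12(\hat y^s-u)^\top L^\dagger(\hat y^s-u)$. Using $(y_i^s-u_i)^\top\mu_i^s\le p_i(u_i)-p_i(y_i^s)$ and $T\alpha^2\le\varepsilon m^2$, we obtain

$$
\alpha\sum_{s=t}^{t+T-1}\sum_ic_i^s\big(p_i(y_i^s)-p_i(u_i)\big)\le C\|y^t-u\|^2+C\varepsilon m^2 .
$$

The partial sums of $c_i^s-1$ are bounded in modulus by $C\varepsilon T$. The sequence $p_i(y_i^s)-p_i(u_i)$ has modulus and total variation at most $Cm$. Summation by parts therefore replaces $c_i^s$ by $1$ at a cost $C\varepsilon m^2$. Hence

$$
\min_{t\le s<t+T}p(y^s)\le p(u)+C\|y^t-u\|^2/m+C\varepsilon m. \tag{10}
$$

Write $P^t=p(y^t)-f^\star$ and fix $\delta>0$. By convexity and compactness of sublevel sets, there is $\kappa>0$ such that $p(y)-f^\star\ge\kappa\operatorname{dist}(y,\arg\min_Yp)$ whenever $y\in Y$ and $p(y)-f^\star\ge\delta$.

Suppose $P^t\ge\delta$. Let $\lambda=\min\{1,\kappa/(2C)\}$, and take $u$ at distance $\lambda m$ from $y^t$ toward the nearest minimizer. For $\varepsilon$ small in terms of $\delta$, this is possible, and (10) yields $s\in(t,t+T)$ with

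$$
P^s\le P^t-c(s-t)\alpha,\qquad c=\kappa\lambda/4. \tag{11}
$$

*Chaining windows.* Select rounds recursively. From a good round $t$ with $P^t\ge\delta$, move to the round $s$ in (11). From any other round, move to $t+1$. For consecutive selected rounds $t<s$ with $P^t\ge\delta$,

$$
P^s-P^t\le\sum_{n=t}^{s-1}\alpha^n\big(-c+(C+c)1[n\text{ is not good}]\big).
$$

Over a whole late epoch, these summands total at most $\bar\alpha(-c+2\varepsilon(C+c))$, which is negative for small $\varepsilon$. Over part of a late epoch they total at most $2\bar\alpha\varepsilon(C+c)$.

Consequently $P^t<\delta$ at infinitely many selected rounds, and the upper limit of $P^t$ along selected rounds is at most $\delta+4\bar\alpha\varepsilon(C+c)$. Between late selected rounds, $P$ changes by at most $C\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. ■

*Proof of Theorem 3.3(i):* The multipliers take finitely many values. Consider $T$ rounds with a constant step-size $\alpha$, started at $y$. Every local iterate has the form $y_i+\alpha u$, where $u$ is an integer combination of these values with coefficients $O(T)$. There are polynomially many such $u$.

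The multiplier at $y_i+\alpha u$ is determined by the signs of the differences of the affine pieces of $p_i$. These differences are affine in $(y,\alpha)$. Now $n$ affine functions on $\mathbb R^D$ have $O(n^D)$ sign vectors, zeros included [17, Sec. 6.1]. The pairs $(y,\alpha)$ thus fall into polynomially many classes. Within a class, the first $T$ multipliers agree for every graph sequence, by induction on the round.

Form $\Pi_T$ from one representative per class, taking the coordinates of $\mu_i/M$ as outputs. By Lemmas 4.2 and 4.3 and the ergodic theorem, the following holds almost surely under each limit law: for all large $T$, the graphs in $[0,T)$ satisfy (9) for *all* $(y,\alpha)$.

Let $\mathcal B_n$ be the event that this happens for some $T\in[1/\varepsilon,n]$ and some weights in $[\pi_0,1]$. It depends on finitely many graphs, and $\nu(\mathcal B_n)\uparrow1$. By Dini's theorem, some $n$ satisfies $\nu(\mathcal B_n)\ge1-\varepsilon/2$ for all limit laws.

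The rounds that start no such window of length at most $n$ therefore have upper density at most $\varepsilon/2$. Their fraction in an epoch has upper limit at most $\varepsilon$. The remaining requirements for goodness exclude a vanishing fraction of rounds, so Lemma 4.4 applies. ■

*Proof of Theorem 3.4(i):* Here the $\pi_{ij}$ are constants, and (5) says exactly that the law of the process is unpredictable.

For a horizon $T$, list the number of activations of each agent before each round $2^h\le T$. Given this list, an agent can find its step-size by counting its own activations. Each possible list thus defines a protocol, and up to round $T$ the actual run coincides with one of them. There are at most $(T+1)^{N(1+\log_2T)}$ lists.

Lemma 4.3 and the ergodic theorem give, almost surely,

$$
\sum_{t<n}\mu_i^t\xi_{ij}^t=o(n),\qquad\sum_{t<n}(a_{ij}^t-\pi_{ij})=o(n).
$$

Take $\pi_0=\min\pi_{ij}$ and $T=\lceil\varepsilon2^h/(2+2\bar\alpha)\rceil$. For large $h$, every round of the $h$-th epoch, except possibly the last $T$, is $\varepsilon$-good. Apply Lemma 4.4. ■

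### C. Encoding Threshold Circuits in the Local Costs

Let $H(u)$ be $1$ for $u>0$ and $0$ for $u<0$. At $u=0$ either value is allowed, at each occurrence. Put $\operatorname{sgn}=2H-1$ and, from now on, $a_{ii}^t=d_i^t$.

A *cascade* is a list of cells $v=1,\dots,S$. Cell $v$ belongs to an agent $o(v)$ and has a real state $w_v$ and an output

$$
s_v=c_v+\sum_l\beta_{vl}H(w_v-\varphi_{vl}),\qquad\beta_{vl}>0. \tag{12}
$$

The sum is finite. Each threshold $\varphi_{vl}$ is built from the states of earlier cells of the same agent by linear combinations, maxima and minima. A cell may have one *source* $u<v$, belonging to the same agent or an adjacent one. The dynamics are

$$
w_v^{t+1}=w_v^t-d_{o(v)}^ts_v^t+a_{o(v)o(u)}^ts_u^t+e_v^t, \tag{13}
$$

where the source term is omitted if there is no source, and $e$ is an error.

Let $s_v^-=c_v$ and $s_v^+=c_v+\sum_l\beta_{vl}$ be the extreme outputs. We require

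$$
s_v^-<0<s_v^+,\qquad\text{and}\qquad s_v^-<s_u^-,\quad s_u^+<s_v^+\quad\text{if }u\text{ is the source of }v. \tag{14}
$$

An *$\eta$-trajectory* satisfies (12) and (13) for all large $t$, together with

$$
\overline{\operatorname{avg}}_t\|e^t\|\le\eta,\qquad\limsup_{n\to\infty}\Big|\frac1n\sum_{t<n}a_{ij}^ts_S^t\Big|\le\eta \tag{15}
$$

for $i=o(S)$ and every link $(i,j)$.

*Lemma 4.5:* For every cascade and $\eta>0$, there are a polyhedral problem and a number $M_0$ such that, for $M\ge M_0$, Assumption 2.1 holds and every convergent run with an admissible step-size and vertex multipliers yields an $\eta$-trajectory over the same graph sequence.

*Proof:* *The problem.* Write $\varphi_{vl}=\varphi_{vl}^+-\varphi_{vl}^-$, where both terms are maxima of linear forms in the earlier states of the same agent. Define

$$
\Phi_v(w)=c_vw_v+\sum_l\beta_{vl}\max\{w_v+\varphi_{vl}^-,\varphi_{vl}^+\}+C\sum_{u<v,\ o(u)=o(v)}|w_u| .
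$$

This function is convex, piecewise linear and positively homogeneous, with $\partial\Phi_v/\partial w_v=s_v$. When the earlier states vanish, it equals $\max\{s_v^-w_v,s_v^+w_v\}\ge0$. Hence $\Phi_v\ge0$ for $C$ large.

For small $\epsilon>0$, define a symmetric $S\times S$ matrix $\Gamma$ with unit diagonal. If $u$ is the source of $v$, let $\Gamma_{uv}$ be $\epsilon^{v-u}$ when $o(u)\ne o(v)$, and $-\epsilon^{v-u}$ otherwise. The remaining entries vanish. Since $\Gamma\to I$ as $\epsilon\to0$, it is the Gram matrix of a basis $\mathbf b_1,\dots,\mathbf b_S$ of $\mathbb R^S$. Put

$$
W_v=\epsilon^{-v}\mathbf b_v^\top y_{o(v)},\qquad\psi_i(y_i)=\sum_{o(v)=i}\epsilon^{2v}\Phi_v(W)+\epsilon^{S+2}\|y_i\|_1 .
$$

Let $c$ exceed the modulus of every partial derivative of every $\psi_i$, and take

$$
X_i=[-1,1]^S,\qquad g_i(x_i)=x_i,\qquad f_i(x_i)=\psi_i(x_i)-c\mathbf 1^\top x_i,\qquad M_0=2cS .
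$$

Slater's condition holds, $f^\star=0$, and $\mu^\star=c\mathbf 1$ is a multiplier. The coordinate slopes of $f_i$ lie in $(-2c,0)$. Thus $x_i\le y_i+\rho_i\mathbf 1$ and $\rho_i\ge0$ imply $f_i(x_i)+M\rho_i\ge f_i(y_i)$, and so $p_i=f_i$ on $(-1,1)^S$.

In particular, $p(y)\ge\epsilon^{S+2}\|y\|_1$ near $0$ in $Y$. By convexity, every convergent run has $y^t\to0$. We consider only large $t$ from now on.

*The dynamics.* A vertex of $\partial\psi_i(y_i^t)$ is the gradient of $\psi_i$ on an open set whose closure contains $y_i^t$. Evaluating at a generic nearby point of that set gives

$$
c\mathbf 1-\mu_i^t=\sum_{o(u)=i}\epsilon^u\big(s_u^t+O(\epsilon^2)\big)\mathbf b_u+O(\epsilon^{S+2}), \tag{16}
$$

where $s^t$ satisfies (12) at $W^t$. The implied constants depend only on the cascade and $N$. If $L^t$ is the Laplacian of round $t$, then (4) gives

$$
\frac{W_v^{t+1}-W_v^t}{\alpha^t}=-\sum_uL_{o(v)o(u)}^t\Gamma_{vu}\epsilon^{u-v}\big(s_u^t+O(\epsilon^2)\big)+O(\epsilon^2).
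$$

Up to $O(\epsilon^2)$, the term $u=v$ is $-d_{o(v)}^ts_v^t$, and the source of $v$ contributes $a_{o(v)o(u)}^ts_u^t$. Every other term is $O(\epsilon^2)$.

Set $w^t=W^t/\alpha^t$. Homogeneity preserves (12), and (13) holds with

$$
e^t=O(\epsilon^2)+(1/\alpha^{t+1}-1/\alpha^t)W^{t+1}.
$$

Since $W^t\to0$ and $1/\alpha^t$ increases to infinity, the norms of the last terms for $t<n$ sum to $o(1/\alpha^n)=o(n)$. This proves the first bound in (15) for small $\epsilon$.

Finally, let $\mathbf b^\ast$ satisfy $\mathbf b_u^\top\mathbf b^\ast=1[u=S]$. Its norm stays bounded as $\epsilon\to0$. For $i=o(S)$ and a link $(i,j)$, (16) gives

$$
\epsilon^{-S}(y_j^{t+1}-y_j^t)^\top\mathbf b^\ast=\alpha^t\big(a_{ij}^ts_S^t+O(\epsilon^2)\big).
$$

The left sides form a convergent series. Kronecker's lemma and $\liminf n\alpha^n>0$ give the second bound in (15). ■

An *exact solution over $\nu$* is a bounded stationary process of graphs, states and outputs, indexed by $\mathbb Z$, whose graph law is $\nu$. It must satisfy (13) with $e=0$, and (12) whenever the agent concerned is active.

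*Lemma 4.6:* Suppose that, for every $\eta>0$, a cascade has an $\eta$-trajectory over some graph sequence with limit law $\nu$. Then it has an exact solution over $\nu$ with $\mathbb E[s_S^0\xi_{ij}^0]=0$ for $i=o(S)$ and every link $(i,j)$.

*Proof:* We first find constants $C_v$, independent of $\eta$, such that the rounds in which $o(v)$ is active and $|w_v^t|>C_v$ have upper density at most $C_v\eta$.

Proceed by induction on $v$. Call a round exceptional if $o(v)$ is active and one of its earlier cells exceeds its bound. In the other active rounds, all thresholds of $v$ are bounded in modulus by a constant $B$. Let $D$ bound the increment in (13) without its error term. By (14), if $|w_v|>B$ in such a round, this increment points toward zero and has modulus at least a constant $\kappa>0$. Hence $\Psi^t=(|w_v^t|-B-D)_+$ satisfies

$$
\Psi^{t+1}\le\Psi^t-\kappa1[o(v)\text{ active},\ \Psi^t\ge\kappa]+(D+\kappa)1[t\text{ exceptional}]+|e_v^t|.
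$$

Summation completes the induction.

Now let the states range over the compact space $[-\infty,\infty]$. Take a weak limit of the joint empirical laws along a subsequence on which the graph laws tend to $\nu$. Then take a weak limit along a sequence $\eta\to0$. The result is stationary, with graph law $\nu$.

The condition that the cells of all active agents obey their bounds and (12) is closed, so it holds almost surely. By (15), the continuous function

$$
\big|\arctan w_v^1-\arctan\big(w_v^0-d_{o(v)}^0s_v^0+a_{o(v)o(u)}^0s_u^0\big)\big|
$$

has mean zero, so the dynamics are exact. States are constant through idle rounds and are therefore always bounded.

Again by (15), $\mathbb E[a_{ij}^0s_S^0]=0$ for each link $(i,j)$. It remains to treat the second term of $\xi_{ij}^0$. We only use cascades whose last cell has no source, and we make this part of their definition. Then $d_i^0s_S^0=w_S^0-w_S^1$. Since $\pi_{ij}/\pi_i$ is shift invariant, $\mathbb E[(\pi_{ij}/\pi_i)d_i^0s_S^0]=0$. ■

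### D. A Cascade That Computes Views

*Lemma 4.7:* Fix $\nu$, a link $(i,j)$, an indicator $\chi^t=1[V_i^t(k)=q^\ast]$ and $\zeta>0$. There is a cascade, whose last cell belongs to $i$ and has no source, such that every exact solution over $\nu$ satisfies

$$
\big|\mathbb E[(s_S^0-\chi^0)\xi_{ij}^0]\big|\le\zeta .
$$

*Proof:* Set

$$
\gamma=\frac1{32N},\qquad\sigma=\frac\gamma{3N},\qquad J=\frac{4N^2}\sigma .
$$

For a large even integer $K\ge3N/\sigma$, set

$$
\lambda=\frac1{2KN},\qquad b=\frac\lambda{8N},\qquad\beta=\frac b{32KN^3}.
$$

We describe each cell along the activations of its agent. A prime denotes the next value, and $d\in[1,N]$ is the current degree. We repeatedly use the following fact:

(∗) A bounded two-sided sequence with $u_{n+1}\le\max\{u_n-\kappa,B\}$, where $\kappa>0$, never exceeds $B$.

Otherwise the sequence would grow without bound backward in time.

*Step 1: a unit of length.* Thresholds are homogeneous, so we need a state that can stand in for a positive constant. Each agent receives a cell $\theta$ with output $\operatorname{sgn}\theta$. By (∗), $|\theta|\le N$. Since $|\theta'-\theta|\ge1$, one of any two consecutive values has modulus at least $1/2$.

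Each agent also receives a cell $r$ with output $\beta(1-2N+2NH(r-|\theta|))$. It decreases by $\beta d$ when $r>|\theta|$, and increases by $\beta(2N-1)d$ when $r<|\theta|$. Its steps have modulus at most $2\beta N^2\le1/8$, so (∗) gives $r\le2N$.

If $r<3/8$, one of the next two steps is upward, and $r''\ge r+\beta$. Otherwise $r''\ge1/4$. Applying (∗) to $-r$ at every second activation, we conclude that

$$
1/4\le r\le2N .
$$

*Step 2: a local clock.* Each agent receives a cell $z$ with output $(1+\lambda)H(z)-\lambda$. Its steps are $\lambda d$ or $-d$, and $|z|\le N$ by (∗).

Consider two distinct activations at most $K$ apart, with states $(z,r)$ and $(\tilde z,\tilde r)$. Without a downward step between them, the clock rises by at least $\lambda$. With one, it falls by at least $1-K\lambda N=1/2$. In both cases,

$$
\Big|\frac zr-\frac{\tilde z}{\tilde r}\Big|\ge\frac\lambda{2N}-16N\cdot2\beta N^2K=3b. \tag{17}
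$$

For integers $|m|\le4N/b+1$, let $B_m=r-|z/b-mr|$. At all times, some $m$ has $B_m\ge r/2\ge\gamma$. Call slot $m$ *open* if $B_m>-r/2$, that is, if $|z/r-mb|<3b/2$. By (17), an open slot is closed during the next $K$ activations.

We next construct functions $Q_{\ell,q}$ of the states of agent $\ell$, one for each possible view $q$ of depth $h\le k$. Call them *correct* at time $t$ if $Q_{\ell,q}\ge\gamma$ when $V_\ell^t(h)=q$, and $Q_{\ell,q}\le-\gamma$ otherwise. At depth zero, take $Q_{\ell,\emptyset}=r$. Steps 3–5 pass from depth $h$ to depth $h+1$.

*Step 3: emitters.* For each depth-$h$ value $q$ and each slot $m$, agent $\ell$ receives a cell $U$ with output

$$
H\big(U+\min\{B_m,Q_{\ell,q}\}\big)+\sigma\operatorname{sgn}U .
$$

It *fires* when the first term is $1$. By (∗), $U\le\sigma N<1/8$, so it can fire only when its slot is open. Its firings are therefore more than $K$ rounds apart.

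Every step has $|U'|\le|U|+2N$, and a step without firing has $|U'|\le\max\{|U|-\sigma,\sigma N\}$. From one opening to the next, $|U|$ is thus replaced by at most $\max\{|U|-N,\sigma N\}$. By (∗), $|U|\le\sigma N<\gamma$ at every opening. If there is a first opening, apply (∗) to the steps before it.

Consequently, at an activation, some emitter of $q$ fires if $Q_{\ell,q}\ge\gamma$, and none fires if $Q_{\ell,q}\le-\gamma$.

*Step 4: registers.* For each of these emitters belonging to itself or an adjacent agent, an agent receives a cell $R$ with that emitter as source and with output

$$
NH\big(R-r/(4N)\big)+2\sigma\operatorname{sgn}R .
$$

The threshold $r/(4N)$ lies in $[2\gamma,1/2]$. Let $a\in\{0,\dots,d\}$ be the coefficient of the source in (13). A *hit* is an activation at which $a>0$ and the source fires. Then

$$
R'=R-dNH\big(R-r/(4N)\big)+a1[\text{hit}]-\Delta,
$$

where $\Delta=2\sigma d\operatorname{sgn}R-a\sigma\operatorname{sgn}U$ has sign $\operatorname{sgn}R$ and modulus in $[\sigma,\gamma]$.

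We have $R'\le\max\{R-\sigma,N+1\}$ and $-R'\le\max\{-R-\sigma,N^2+\gamma\}$. Hence $|R|\le2N^2$ by (∗).

Without a hit, $R'\le\max\{R-\sigma,\gamma\}$. If also $R\le\gamma$, then $|R'|\le\max\{|R|-\sigma,\gamma\}$. Thus $J$ activations without a hit leave $|R|\le\gamma$. From there, a hit puts $R$ in $[1-\gamma,N+\gamma]$. If the next activation is not a hit, it brings $R$ down to at most $\gamma$, and this bound persists until the next hit.

Put $F=R-r/(4N)$. If the last $2J$ activations contain at most one hit, we have shown that

$$
F\ge\gamma\ \text{ if the last activation was a hit},\qquad F\le-\gamma\ \text{ otherwise}. \tag{18}
$$

In particular, (18) holds at time $t$ if the agent was active at least $2J$ times in $[t-K,t)$.

*Step 5: decoding.* At agent $\ell$, for each agent $\ell'$ equal or adjacent to $\ell$ and each depth-$h$ value $q$, let $D_{\ell',q}$ be the maximum of $F$ over the registers fed by the emitters of $q$ at $\ell'$. For a possible view $q'$ of depth $h+1$, define

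$$
Q_{\ell,q'}=\min\Big(\{D_{\ell',q}:(\ell',q)\in q'\}\cup\{-D_{\ell',q}:(\ell',q)\notin q'\}\Big).
$$

Suppose (18) holds at time $t$, and the depth-$h$ functions were correct at the last activation of $\ell$. Then $D_{\ell',q}\ge\gamma$ if $(\ell',q)\in V_\ell^t(h+1)$, and $D_{\ell',q}\le-\gamma$ otherwise. So the new functions are correct at time $t$.

Let $\Omega_K$ be the event that every agent is active at least $2J$ times in each of the $2k$ consecutive blocks of length $K/2$ preceding round $0$. Every interval of length $K$ within $[-kK,0)$ contains a whole block. On $\Omega_K$, induction therefore shows that the depth-$h$ functions are correct throughout $[-(k-h)K,0]$. Since $J$ and $k$ do not depend on $K$, stationarity and the positivity of the link frequencies give $\nu(\Omega_K)\to1$.

*Step 6: readout.* The last cell $Z$ belongs to $i$, has no source, and has output

$$
s_S=H\Big(Z+\frac{8KN}\gamma Q_{i,q^\ast}\Big)+\frac1{2K}\sum_{1\le|l|\le2K}\operatorname{sgn}(Z-lr).
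$$

All the cells, in their order of introduction, satisfy (12) and (14).

This output is at least $2$ for $Z>4KN$, and at most $-1$ for $Z<-4KN$. The steps of $Z$ have modulus at most $3N$, so (∗) gives $|Z|\le7KN$. On $\Omega_K$, the first term of the output at time $0$ is therefore $\chi^0$.

Let $\bar Z$ be $Z/(Kr)$ clipped to $[-2,2]$. The second term of the output is within $1/K$ of $\bar Z$. Moreover, $\bar Z$ is $(4/K)$-Lipschitz in $Z$ and $2$-Lipschitz in $\log r$. In one round it changes by at most $12N/K+16\beta N^2\le13N/K$. By stationarity,

$$
|\mathbb E[\bar Z^0\xi_{ij}^0]|=|\mathbb E\langle\bar Z\xi_{ij}\rangle_{0,T}|\le2\mathbb E|\langle\xi_{ij}\rangle_{0,T}|+13N^2T/K .
$$

Since $\xi_{ij}^0=0$ when $i$ is idle, it follows that

$$
\big|\mathbb E[(s_S^0-\chi^0)\xi_{ij}^0]\big|\le\frac NK+N\nu(\Omega_K^c)+2\mathbb E|\langle\xi_{ij}\rangle_{0,T}|+\frac{13N^2T}K .
$$

The third term depends only on $\nu$ and $T$. It tends to zero because $\mathbb E[\xi_{ij}^0\mid\mathcal I]=0$. Choose $T$ large and then $K$ large. ■

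*Proof of Theorems 3.3(ii) and 3.4(ii):* If the sequence is not locally normal, Lemma 4.2 gives a limit law $\nu$, a link $(i,j)$ and a finite-depth indicator $\chi$ with $\mathbb E_\nu[\chi^0\xi_{ij}^0]\ne0$. Take the cascade of Lemma 4.7 with $\zeta<|\mathbb E_\nu[\chi^0\xi_{ij}^0]|$.

None of its exact solutions over $\nu$ has $\mathbb E[s_S^0\xi_{ij}^0]=0$. By Lemma 4.6, there is $\eta>0$ such that no graph sequence with limit law $\nu$ carries an $\eta$-trajectory. Lemma 4.5 now supplies the required problem.

This problem depends only on $\nu$. For a stationary ergodic process, the law of the process is almost surely a limit law of the sample path. If (5) fails, this law is not unpredictable, and the same argument applies. ■

## V. Examples

We begin with a small computation that shows the bias at work. Take the path $1$–$2$–$3$, with $X_i=[-1,1]$, $g_i(x)=x$, $M=4$ and

$$
f_1(x)=f_3(x)=\tfrac12|x|-2x,\qquad f_2(x)=|x|-2x .
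$$

The optimal allocation is $0$. Activate $(1,2)$ in even rounds and $(2,3)$ in odd rounds. Use the halving step-size with $\bar\alpha<1$, and choose the largest multiplier at ties.

At $y=(-u,0,u)$ with $0<u<1$, the multipliers are $(5/2,3,3/2)$. Agent 2 takes $\alpha/2$ from agent 1. Its multiplier then drops to $1$, and it passes $\alpha/2$ to agent 3. The cost error $u$ thus grows by $\alpha/2$ every two rounds. However small $u$ and $\bar\alpha$ are initially, the allocation is driven to the boundary of the box.

The theorems classify much larger families. Say that a network *succeeds* if part (i) of the relevant theorem applies, and *fails* if part (ii) applies.

*Corollary 5.1:* Let $N\ge3$.

(a) Suppose each agent has at most one active link per round, and every link is active at least once in every $B$ rounds. Then the sequence fails. This includes round-robin gossip and every realization of random reshuffling.

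(b) A periodic sequence that uses every link succeeds if and only if each round activates all links or none.

(c) Suppose the links are independent stationary Markov chains with common transition probabilities $u=\Pr(\text{on}\mid\text{on})$ and $v=\Pr(\text{on}\mid\text{off})$ in $(0,1)$. The process succeeds if and only if $u=v$.

(d) List all finite words over the set of links, by length and then lexicographically. Activating one link per round in this order gives a deterministic sequence that succeeds.

(e) On the path $1$–$2$–$3$–$4$, let all $a_{12}^t$ and $a_{23}^t$ be independent fair bits, and let $a_{34}^t=a_{12}^{t-D}$. The process succeeds for $D=1$ and fails for $D=2$.

*Proof:* In (a) and (c), fix an agent $i$ with two links $(i,j)$ and $(i,\ell)$.

(a) Under an unpredictable limit law, (7) makes $j$ the next partner of $i$ with conditional probability at least $\pi_0$. So $B$ consecutive partners equal $j$ with positive probability. This leaves $(i,\ell)$ inactive for $B$ rounds, a contradiction.

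(b) Views repeat under the limit law, so unpredictability gives $\xi_{ij}^t=0$ by (8). An active agent then uses all its links, and connectivity makes every link active. Conversely, all-or-none rounds give $\xi_{ij}^t=0$.

(c) If $u=v$, the graphs are independent in time and (5) holds. In general, $\xi_{ij}-\xi_{i\ell}=a_{ij}-a_{i\ell}$. Given $\mathcal N_i^0=\{j\}$, the mean of this difference at the next activation is $u-v$, because an idle round restores symmetry. Thus (7) requires $u=v$.

(d) This is Champernowne's normal sequence [18]. Its only limit law is independent uniform gossip. Assumption 3.1 follows, and Lemma 4.2 gives local normality.

(e) Agents 1 and 4 have one link each, and the current links of agent 2 are independent of the past. The view $V_3^0$ depends only on $a_{23}^t,a_{34}^t$ for $t\le-1$ and on $a_{12}^t$ for $t\le-2$. For $D=1$ it is independent of $(a_{23}^0,a_{34}^0)$, so (5) holds.

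For $D=2$, consider the event that $a_{23}^0=1$ and the previous nonempty neighbor set of agent 2 was $\{3\}$. This event has positive probability and is determined by $V_3^1$. It forces $a_{34}^1=a_{12}^{-1}=0$. The bits $a_{23}^t$ for $t\ge1$ and $a_{34}^t$ for $t\ge2$ remain independent and fair. At the next activation of agent 3, $\xi_{32}-\xi_{34}=a_{23}-a_{34}$ therefore has conditional mean $1/2$, contradicting (7). ■

In both cases of (e), link $(3,4)$ is determined by the past. They differ in whether the information can reach agent 3 in time.

## VI. Conclusions

For graph sequences with persistent links, local normality is exactly what Distributed Primal Decomposition needs in order to solve every linear program, given a halving step-size and lexicographic tie-breaking. For stationary ergodic graphs, the same condition governs all problems satisfying Assumption 2.1. When the condition fails, no admissible step-size restores convergence, because a linear program can detect the predictive view and turn it into a persistent flow of resources.

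Three questions remain open. Our positive results use the halving step-size, whereas [2] allows every non-summable, square-summable step-size in its independent model. The number of coupling constraints in our counterexample depends on the network, so a weaker condition may suffice when that number is fixed. Finally, for individual deterministic sequences, we have proved convergence only for polyhedral problems.
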